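\documentclass{article}
\usepackage{geometry, amsmath, amsthm, amsfonts, bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A short proof of the stability criterion for random-order best-response dynamics in public good games on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Misiak and Dziubi\'nski for network games with linear best responses and strategic substitutes. An equilibrium with active set $S$, whose other agents are strictly inactive, is stable under random-order best responses if and only if the externality factor satisfies $\delta<1/|\lambda_{\min}(\bm G_S)|$. Stability and the local convergence rate both follow from one explicit norm, which near the equilibrium never increases and contracts on average. With $n\geq2$ agents, the error after $t$ steps is almost surely $o(\rho^{t/2})$, where $\rho=1-(1+\delta\lambda_{\min}(\bm G_S))/n$. The original statement has exponent $t$, although its proof supports only $t/2$. We show that exponent $t$ is false on the complete graph with four vertices when $\delta$ is close to $1$. We also give a short proof that stable active sets are disjoint unions of cliques when $\delta$ lies between the inverse of the golden ratio and $1$.
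\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
In a public good game on a network, the effort of an agent benefits her neighbors, who respond by doing less. When best responses are linear, the game is described by the adjacency matrix $\bm G$ and a factor $\delta$ measuring how far a neighbor's effort replaces one's own. Such a game can have many equilibria, so it is natural to ask which of them survive a small perturbation, and how quickly play returns to them.

Misiak and Dziubi\'nski~\cite{MD26} study these questions for agents who revise their efforts one at a time, in random order. Their main theorem~\cite[Theorem~3]{MD26} expresses both answers through the lowest eigenvalue of the network of active agents, provided that the remaining agents are strictly inactive. The aim of this paper is to simplify its proof. In doing so we find that the exponent in its rate statement has to be corrected.

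\subsection{Related literature}
Public goods on networks were studied by~\cite{BK07}. The potential function that we use, and the eigenvalue criterion for stability in continuous time, are found in~\cite{BKD14}. Recent results on the continuous-time dynamics are given in~\cite{Gho26}.

The closest work is~\cite{MD26}, where the proof of stability has four stages. It first cites the fact that the equilibrium is a strict local maximum of the potential. Next, it bounds the length of a step and compares values of the potential on nested balls, to exclude a jump away from this maximum. It then restarts the process at the random time when all inactive agents have returned to zero. Finally, it applies a supermartingale argument to the active agents.

In that last stage the process is the randomized Gauss--Seidel method. Its mean-square contraction was proved by Leventhal and Lewis~\cite[Section~3]{LL10}, following~\cite{SV09}. Gower and Richt\'arik~\cite{GR15} distinguish the rate of the mean error from that of the norm of the error, and Lee and Wright~\cite{LW19} obtain rates in expectation for the matrices that arise here from complete graphs. The approach of first identifying the binding constraints and then studying the free coordinates is also used for convex constrained problems~\cite{Bil15,NLS17}. The potential of our game need not be concave.

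\subsection{Our contribution}
We replace the first three stages above by a choice of norm. The norm measures how far the active agents are from their best responses, and adds a large multiple of the effort of the agents who should be inactive. Near the equilibrium no update increases it, so small balls are invariant and there is no jump to exclude. It contracts on average from the first step, so no restart is needed. The potential is not used in this half of the proof.

We keep the one-step identity of~\cite{LL10} and, as in~\cite{MD26}, pass to almost sure convergence with a supermartingale. Weighted sums of norms are a familiar device for triangular systems; the point here is that one such sum works for all $n$ updates, with no loss in the rate. For instability we use the eigenvector perturbation of~\cite{MD26}, but treat its two cases together and without assuming strict inactivity.

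This proves the stability criterion in full. For the rate, we prove the bound that the argument of~\cite{MD26} supports, and strengthen it from $O(\rho^{t/2})$ to $o(\rho^{t/2})$. We do not prove the printed bound $O(\rho^t)$, because it is false: we give a counterexample with four agents.

Lastly, we reprove the result that stable active sets consist of cliques for large $\delta<1$~\cite[Theorem~10]{MD26}. The original proof classifies the graphs with three forbidden induced subgraphs. Ours compares the equilibrium conditions of two neighbors. It uses the classical observation that neighborhoods of adjacent vertices are nested in graphs with no induced path or cycle on four vertices, a class that goes back to Wolk~\cite{Wol62}.

Section~\ref{sec:prelim} introduces the model and states the stability theorem. Section~\ref{sec:analysis} presents the norm, the counterexample and the result on cliques, and Section~\ref{sec:summary} concludes. All proofs are in the Appendix. The proof of the stability theorem is contained in Appendix~\ref{app:stability}.

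\section{Preliminaries}\label{sec:prelim}
\subsection{The model}
The agents $N=\{1,\dots,n\}$, $n\geq2$, are the vertices of a simple undirected graph with adjacency matrix $\bm G=(g_{ij})$.\footnote{A single agent reaches the equilibrium in one step. In that case $\rho=0$, so the rate statement of~\cite{MD26} is undefined.} Fix an \emph{externality factor} $\delta\in[0,1]$. At a profile of activity levels $\bm x\in[0,1]^N$, the \emph{best response} of agent $i$ is
\[
f_i(\bm x)=\max\bigl(0,\,1-\delta(\bm G\bm x)_i\bigr).
\]
It does not depend on $x_i$. A profile $\bm x^*$ is an \emph{equilibrium} if $x_i^*=f_i(\bm x^*)$ for all $i$. Its \emph{active set} $S=\{i:x_i^*>0\}$ is nonempty. An agent $i\notin S$ is \emph{strictly inactive} if $\delta(\bm G\bm x^*)_i>1$.

A subscript $S$ denotes restriction to $S$, and $\bm e_i$ is the $i$th coordinate vector. Given an equilibrium, we write
\[
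\bm A=\bm I+\delta\bm G,\qquad \bm B=\bm I+\delta\bm G_S,\qquad \mu=\lambda_{\min}(\bm B)=1+\delta\lambda_{\min}(\bm G_S),\qquad \rho=1-\frac{\mu}{n}.
\]
As $\bm G_S$ has trace zero, $\lambda_{\min}(\bm G_S)\leq0$ and $\mu\leq1$. With the convention $1/0=\infty$, the condition $\delta<1/|\lambda_{\min}(\bm G_S)|$ is equivalent to $\mu>0$.

\subsection{Best-response dynamics and stability}
Let $i_1,i_2,\dots$ be independent and uniform on $N$, and let $\mathcal F_t$ be generated by $i_1,\dots,i_t$. Starting from a given profile $\bm x(0)$, we obtain $\bm x(t)$ from $\bm x(t-1)$ by replacing the activity of agent $i_t$ with her best response. We use the notion of stability from~\cite{MD26}. The choice of norm in it is immaterial, and $\|\cdot\|$ will denote the maximum norm.

\begin{defn}
An equilibrium $\bm x^*$ is \emph{stable} if it has both of the following properties, and \emph{unstable} otherwise.
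\begin{enumerate}
\item \emph{Lyapunov stability:} for every $\epsilon>0$, all $\bm x(0)$ close enough to $\bm x^*$ satisfy $\sup_t\|\bm x(t)-\bm x^*\|<\epsilon$ almost surely.
\item \emph{Attractivity:} for all $\bm x(0)$ close enough to $\bm x^*$, we have $\bm x(t)\to\bm x^*$ almost surely.
\end{enumerate}
\end{defn}

\begin{thm}\label{th:stability}
Let $\bm x^*$ be an equilibrium with active set $S$.
\begin{enumerate}
\item If $\delta\geq1/|\lambda_{\min}(\bm G_S)|$, then $\bm x^*$ is unstable.
\item If $\delta<1/|\lambda_{\min}(\bm G_S)|$ and all agents outside $S$ are strictly inactive, then $\bm x^*$ is stable. Moreover, there are $\epsilon,C>0$ such that $\|\bm x(0)-\bm x^*\|<\epsilon$ implies
\begin{align}
\|\bm x(t)-\bm x^*\|&\leq C\,\|\bm x(0)-\bm x^*\| &&\text{for all $t$ and all update orders},\label{eq:sure}\\
\mathbb E\|\bm x(t)-\bm x^*\|&\leq C\rho^{t/2}\|\bm x(0)-\bm x^*\| &&\text{for all $t$},\label{eq:mean}\\
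\rho^{-t/2}\|\bm x(t)-\bm x^*\|&\to0 &&\text{almost surely}.\label{eq:as}
\end{align}
\end{enumerate}
\end{thm}

In place of \eqref{eq:sure}--\eqref{eq:as}, \cite[Theorem~3]{MD26} asserts that $\rho^{-t}\|\bm x(t)-\bm x^*\|$ converges almost surely. We return to this assertion in Section~\ref{sec:rate}.

\section{Analysis}\label{sec:analysis}
\subsection{Dynamics near an equilibrium}
Close to an equilibrium whose inactive agents are strictly inactive, an update by agent $i$ acts on the deviation $\bm y=\bm x-\bm x^*$ as the linear map
\[
\bm T_i\bm y=\begin{cases}
\bm y-(\bm A\bm y)_i\,\bm e_i & \text{if } i\in S,\\
\bm y-y_i\,\bm e_i & \text{if } i\notin S.
\end{cases}
\]
The vector $(\bm A\bm y)_S$ lists the amounts by which the active agents exceed their best responses. In a suitable Euclidean norm, an update inside $S$ cannot lengthen this vector. An update by $j\notin S$ can lengthen it, but only in proportion to the activity $y_j$ that is withdrawn. We therefore give that activity a weight large enough to pay for the increase.

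\begin{lemma}\label{lem:norm}
Suppose that $\mu>0$. For $\bm r\in\mathbb R^S$ let $|\bm r|_*=\sqrt{\bm r^\top\bm B^{-1}\bm r}$, and let $K=3\max_{j\in N}|(\bm A\bm e_j)_S|_*$. Then
\[
\Phi(\bm y)=|(\bm A\bm y)_S|_*+K\sum_{j\notin S}|y_j|
\]
is a norm on $\mathbb R^N$, and every $\bm y\in\mathbb R^N$ satisfies
\[
\max_{i\in N}\Phi(\bm T_i\bm y)\leq\Phi(\bm y),\qquad \frac1n\sum_{i\in N}\Phi(\bm T_i\bm y)\leq\sqrt\rho\,\Phi(\bm y).
\]
\end{lemma}

The first inequality gives Lyapunov stability. The second gives attractivity and the rate.

\subsection{The rate of convergence}\label{sec:rate}
The supermartingale in~\cite[Appendix~A.1]{MD26} is $\rho^{-t}$ times the \emph{square} of a norm of the deviation. Its convergence bounds the deviation by a random multiple of $\rho^{t/2}$, and the square is dropped in the conclusion. The next result shows that no other argument can recover exponent $t$.

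\begin{prop}\label{pr:counter}
Consider the complete graph on four vertices, with $\delta<1$ sufficiently close to $1$. The profile $x_i^*=1/(1+3\delta)$ is a stable equilibrium with all agents active. For every $\bm x(0)$ that is close enough to $\bm x^*$ and differs from it in at least two coordinates,
\[
\rho^{-t}\|\bm x(t)-\bm x^*\|\to\infty\qquad\text{almost surely}.
\]
\end{prop}

Exponent $t$ is correct for the mean profile. Under the assumptions of part~2 of Theorem~\ref{th:stability}, and if $\mu<1$, the vector $\rho^{-t}(\mathbb E\bm x(t)-\bm x^*)$ converges for every start near $\bm x^*$ (see the end of Appendix~\ref{app:rate}).

\subsection{Structure of equilibria for large $\delta$}
Let $\phi=(1+\sqrt5)/2$. Part~1 of Theorem~\ref{th:stability} shows that $\bm B$ is positive definite at every stable equilibrium, whether or not its inactive agents are strictly inactive. This leads directly to~\cite[Theorem~10]{MD26}, with the endpoint $\delta=1/\phi$ included.

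\begin{thm}\label{th:cliques}
Let $\delta\in[1/\phi,1)$ and let $S$ be the active set of a stable equilibrium. Then every component of the graph induced by $S$ is a clique. If an agent $i\notin S$ has $n_k^i$ neighbors in components of size $k$, then
\[
\sum_k\frac{\delta\,n_k^i}{1+(k-1)\delta}\geq1.
\]
\end{thm}

\section{Summary of the results and discussion}\label{sec:summary}
When the inactive agents are strictly inactive and $\bm I+\delta\bm G_S$ is positive definite, a single norm controls the dynamics near the equilibrium. It keeps the process close under every order of updates, and under random order it gives an error that is almost surely $o(\rho^{t/2})$. When the matrix is not positive definite, the equilibrium is unstable.

Our rate is an upper bound. Proposition~\ref{pr:counter} shows that it cannot be improved to $O(\rho^t)$ in general, but we do not determine the exact almost sure rate on a given graph. The correction changes the resulting bound on the local convergence time by a factor of two. In particular, the bound still diverges as $\delta$ increases to the stability threshold, in line with the slowdowns observed in~\cite{MD26}.

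\appendix
\section{Proofs and comments}
\subsection{Stability}\label{app:stability}
Beyond elementary facts, we use only that a nonnegative supermartingale converges almost surely to a finite limit~\cite{Wil91}.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
The function $\Phi$ is a seminorm and $K>0$. If $\Phi(\bm y)=0$, then $\bm y$ vanishes outside $S$ and $\bm B\bm y_S=\bm 0$, so $\bm y=\bm 0$. Thus $\Phi$ is a norm.

Put $\bm r=(\bm A\bm y)_S$, $p=|\bm r|_*$ and $q=K\sum_{j\notin S}|y_j|$. For $i\in S$, the map $\bm T_i$ preserves $q$ and replaces $\bm r$ by $\bm r-r_i\bm B\bm e_i$. Since $B_{ii}=1$,
\[
|\bm r-r_i\bm B\bm e_i|_*^2=p^2-2r_i^2+r_i^2=p^2-r_i^2.
\]
For $i\notin S$, it lowers $q$ by $K|y_i|$ and replaces $\bm r$ by $\bm r-y_i(\bm A\bm e_i)_S$, which raises $p$ by at most $K|y_i|/3$. Hence
\[
\Phi(\bm T_i\bm y)\leq\begin{cases}
\sqrt{p^2-r_i^2}+q & \text{if } i\in S,\\
p+q-\frac23K|y_i| & \text{if } i\notin S.
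\end{cases}
\]
This gives the first inequality. Averaging over $i$ and using concavity of the square root, we get
\[
\frac1n\sum_{i\in N}\Phi(\bm T_i\bm y)\leq\sqrt{p^2-\frac{\|\bm r\|_2^2}{n}}+\Bigl(1-\frac2{3n}\Bigr)q\leq\sqrt\rho\,(p+q),
\]
because $\|\bm r\|_2^2\geq\mu p^2$, and $(1-\frac2{3n})^2\leq1-\frac1n\leq\rho$ for $n\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
\emph{Part 2.} At $\bm x=\bm x^*$, the number $1-\delta(\bm G\bm x)_i$ is positive for $i\in S$ and negative for $i\notin S$. Choose a $\Phi$-ball around $\bm x^*$ on which these signs persist. In this ball, an update by $i$ changes coordinate $i$ of $\bm y=\bm x-\bm x^*$ to $-\delta(\bm G\bm y)_i$ if $i\in S$, and to $0$ otherwise. That is, it maps $\bm y$ to $\bm T_i\bm y$. By the first inequality of Lemma~\ref{lem:norm}, a process started in the ball stays there and $\Phi(\bm y(t))\leq\Phi(\bm y(0))$. Equivalence of norms gives~\eqref{eq:sure}, and so Lyapunov stability.

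By the second inequality, $M_t=\rho^{-t/2}\Phi(\bm y(t))$ is a nonnegative supermartingale. This gives~\eqref{eq:mean}, and shows that $M_t$ almost surely has a finite limit $M$. Almost surely, the same agent is drawn twice in a row infinitely often. Her second update changes nothing, so $M_{t+1}=\rho^{-1/2}M_t$ for infinitely many $t$. As $\rho<1$, this forces $M=0$. We obtain~\eqref{eq:as}, and so attractivity.

\emph{Part 1.} As a function of $x_i\in[0,1]$, the potential $V(\bm x)=\bm 1^\top\bm x-\frac12\bm x^\top\bm A\bm x$ has the unique maximizer $f_i(\bm x)$. Thus every update that changes the profile strictly increases $V$.

Let $\bm v$ be a Euclidean unit eigenvector of $\bm B$ for $\mu\leq0$, extended by zero outside $S$. If $v_i\neq0$, then $\delta(\bm G\bm v)_i=(\mu-1)v_i\neq0$, so $\delta>0$ and $i$ has an active neighbor, whence $0<x_i^*<1$. Therefore $\bm x(0)=\bm x^*+\eta\bm v$ is a profile for all small $\eta>0$. Since $(\bm A\bm x^*)_S=\bm 1$,
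\[
V(\bm x(0))=V(\bm x^*)-\mu\eta^2/2\geq V(\bm x^*).
\]
A trajectory from $\bm x(0)$ either never moves, or reaches a value of $V$ above $V(\bm x^*)$ and never falls below that value. In neither case does it converge to $\bm x^*$.
\end{proof}

\subsection{The rate of convergence}\label{app:rate}
We expand the logarithm of the error to second order, as is usual for products of random matrices close to the identity. We use the strong law for martingales: the averages of a uniformly bounded sequence of martingale differences tend to zero almost surely~\cite{Wil91}.

\begin{proof}[Proof of Proposition~\ref{pr:counter}]
Here $\mu=1-\delta>0$ and $\rho=1-\mu/4$, so the equilibrium $\bm x^*$ is stable. As shown above, $\bm y(t)=\bm T_{i_t}\bm y(t-1)$ for all $t\geq1$ if the start is close enough. All constants in the $O(\cdot)$ terms below are absolute.

\emph{One step.} Fix $t\geq1$ and write $\bm y=\bm y(t)$, $h=i_t$ and $i=i_{t+1}$. We have $(\bm A\bm y)_j=\mu y_j+\delta\sum_k y_k$ for every $j$, and $(\bm A\bm y)_h=0$ because $h$ has just updated. So step $t+1$ adds $\mu(y_h-y_i)$ to $y_i$.

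Let $\bm w(t)$ be the orthogonal projection of $\bm y(t)$ onto $\bm 1^\perp$. Then $\bm w(1)\neq\bm 0$. Otherwise $\bm y(1)$ would be constant, hence zero by $(\bm A\bm y(1))_{i_1}=0$, whereas $\bm y(0)$ has two nonzero coordinates. With $\bm u=\bm u(t)=\bm w(t)/\|\bm w(t)\|_2$, we have
\[
\frac{\bm w(t+1)}{\|\bm w(t)\|_2}=\bm u+\mu(u_h-u_i)\bigl(\bm e_i-\tfrac14\bm 1\bigr).
\]
For small $\mu$ it follows inductively that $\bm w(t)\neq\bm 0$ and $\bm u(t+1)=\bm u(t)+O(\mu)$ for all $t\geq1$. Moreover,
\begin{align}
\xi_t:=\log\frac{\|\bm w(t+1)\|_2^2}{\|\bm w(t)\|_2^2}
&=\log\Bigl(1+2\mu u_i(u_h-u_i)+\tfrac34\mu^2(u_h-u_i)^2\Bigr)\notag\\
&=2\mu u_i(u_h-u_i)+\mu^2(u_h-u_i)^2\bigl(\tfrac34-2u_i^2\bigr)+O(\mu^3).\label{eq:xi}
\end{align}

\emph{The drift.} Let $t\geq2$. Given $\mathcal F_t$, the first term of~\eqref{eq:xi} has mean $-\mu/2$, since $\sum_j u_j=0$ and $\sum_j u_j^2=1$. In the second term we may replace $\bm u$ by $\bm v=\bm u(t-1)$ at a cost of $O(\mu^3)$. Given $\mathcal F_{t-1}$, the vector $\bm v$ is fixed and $h,i$ are independent and uniform. The coefficient of $\mu^2$ then has mean
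\[
\frac1{16}\sum_{h,i}(v_h-v_i)^2\bigl(\tfrac34-2v_i^2\bigr)
=\frac14\sum_i\bigl(\tfrac14+v_i^2\bigr)\bigl(\tfrac34-2v_i^2\bigr)
=\frac14-\frac12\sum_i v_i^4.
\]
Being a unit vector in $\bm 1^\perp$, $\bm v$ has the form $\frac12(a+b+c,\ a-b-c,\ -a+b-c,\ -a-b+c)$ with $a^2+b^2+c^2=1$. Thus
\[
\sum_i v_i^4=\frac14+a^2b^2+b^2c^2+c^2a^2\leq\frac14+\frac13=\frac7{12}.
\]
Consequently, for an absolute constant $C_0$ and all sufficiently small $\mu>0$,
\[
\mathbb E(\xi_t\mid\mathcal F_{t-1})\geq\gamma:=-\frac\mu2-\frac{\mu^2}{24}-C_0\mu^3>-\frac\mu2-\frac{\mu^2}{16}\geq2\log\rho.
\]

\emph{The limit.} The sequence $\xi_t-\mathbb E(\xi_t\mid\mathcal F_{t-1})$ is the sum of two uniformly bounded sequences of martingale differences, namely $\xi_t-\mathbb E(\xi_t\mid\mathcal F_t)$ and $\mathbb E(\xi_t\mid\mathcal F_t)-\mathbb E(\xi_t\mid\mathcal F_{t-1})$. By the strong law, almost surely
\[
\liminf_{t\to\infty}\frac1t\log\|\bm w(t)\|_2^2\geq\gamma>2\log\rho.
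\]
As $\|\bm w(t)\|_2\leq2\|\bm y(t)\|$, we conclude that $\rho^{-t}\|\bm y(t)\|\to\infty$ almost surely.
\end{proof}

To verify the comment on the mean in Section~\ref{sec:rate}, note that $\mathbb E\bm y(t)=\overline{\bm T}^{\,t}\bm y(0)$ with $\overline{\bm T}=\frac1n\sum_i\bm T_i$. This matrix is block triangular, with diagonal blocks $\bm I-\bm B/n$ and $(1-\frac1n)\bm I$. The first block is symmetric with spectrum in $[0,\rho]$, because $\bm B$ is positive definite with trace $|S|\leq n$. If $\mu<1$, then $1-\frac1n<\rho$. So $\rho$ is a semisimple eigenvalue of $\overline{\bm T}$, all other eigenvalues have smaller modulus, and $\rho^{-t}\overline{\bm T}^{\,t}$ converges.

\subsection{Large $\delta$ equilibria}
\begin{proof}[Proof of Theorem~\ref{th:cliques}]
Let $\bm x^*$ be the equilibrium. By part~1 of Theorem~\ref{th:stability}, $\bm B$ is positive definite. For $i\in S$, let $N_i$ consist of $i$ and her neighbors in $S$. The equilibrium condition of $i$ is
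\begin{equation}\label{eq:closed}
(1-\delta)x_i^*+\delta\sum_{j\in N_i}x_j^*=1.
\end{equation}
Suppose that $a,b,c$ is an induced path in $S$, with middle vertex $b$. If there were $d\in N_a\setminus N_b$, then $d,a,b,c$ would be distinct, and the vector $\bm v$ with entries $1,-\phi,\phi,-1$ on them and $0$ elsewhere would satisfy
\[
\bm v^\top\bm B\bm v=2+2\phi^2-2\delta(2\phi+\phi^2+g_{cd})\leq2(\phi^2-\phi-1)=0.
\]
Hence $N_a\subseteq N_b$, while $c\in N_b\setminus N_a$. Subtracting~\eqref{eq:closed} for $a$ and $b$ gives $(1-\delta)(x_a^*-x_b^*)\geq\delta x_c^*$. Since $\frac12<\delta<1$ and $x_b^*>0$, this implies $x_a^*>x_c^*$. By symmetry $x_c^*>x_a^*$, a contradiction.

So $S$ contains no induced path on three vertices, and its components are cliques. On a clique of size $k$, \eqref{eq:closed} forces all activity levels to equal $1/(1+(k-1)\delta)$. The stated inequality is then the equilibrium condition $\delta(\bm G\bm x^*)_i\geq1$ of the inactive agent $i$.
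\end{proof}

\end{document}
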